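\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Quantized Changes of Measure: Minimax Exponents in Importance Sampling for Lipschitz Functionals of Small-Noise Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study importance sampling for $\E[\exp(G(X)/\eps^2)]$, where $G$ is a bounded Lipschitz path functional and $X$ is a diffusion with noise level $\eps$. The coefficients are Lipschitz in the path and may be degenerate, and the diffusion coefficient is also Lipschitz in time. Instead of optimizing one Girsanov drift, we quantize a compact set of drifts and draw the drift at random from the grid. An explicit grid of at most $N$ drifts, depending neither on the coefficients nor on $G$, gives a relative second moment of at most
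$$\exp\Big(C\Big(\frac{1}{\eps^{2}\log^{2}(2N)}+\eps^{-2/3}\Big)\Big).$$

If the noise does not vanish at the starting point and $\eps$ is small, this exponent has the best possible order in the worst case over $G$. No mixture of $N$ drifts improves it, even one tuned to the payoff. Moreover, every randomized algorithm needs $\exp(c\eps^{-2/3})$ evaluations of $G$ to find the expectation within a factor two.

For small $\eps$ the upper bound extends to calls and digitals on Lipschitz functionals, at almost every attainable strike. For a normalized class of convex Lipschitz functionals of Brownian motion, the worst-case number of evaluations needed to estimate a small exceedance probability $p$ is $\exp(\Theta((\log 1/p)^{1/3}))$.
\end{abstract}

\section*{Introduction}

Consider the problem of evaluating $\E[F(X)]$ by simulation. Here $F$ is a nonnegative functional on the space $\cC=\cC([0,1],\R^d)$ with the supremum norm $\|\cdot\|$, and $X$ solves
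\begin{equation}\label{sde}
dX_t=b(t,X)\,dt+\eps\,\sigma(t,X)\,dW_t,\qquad X_0=x_0 .
\end{equation}
The Brownian motion $W$ has dimension $q$, the coefficients may depend on the past of $X$, and $0<\eps\le1$. We are concerned with expectations that are carried by rare paths. Out-of-the-money options are the main example, and the payoffs
$$F_G=\exp(G/\eps^2)$$
are a standard model for them \cite{GHS,GR}. Crude Monte Carlo may then need $\exp(c\eps^{-2})$ paths.

Importance sampling adds a drift to the noise. For $\theta\in L^2=L^2([0,1],\R^q)$, put
$$Z_\theta=\exp\Big(\frac1\eps\int_0^1\theta_t\cdot dW_t-\frac{\|\theta\|_2^2}{2\eps^2}\Big).$$
Under the measure $Z_\theta\cdot\P$, the drift $b$ in \eqref{sde} becomes $b+\sigma\theta$. A \emph{mixture of $N$ drifts} is a convex combination $Z=\sum_{i\le N}p_iZ_{\theta_i}$. Under $Z\cdot\P$ the variable $F(X)/Z$ is an unbiased estimator of $\E[F(X)]$, with relative second moment
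$$V(F,Z)=\frac{\E[F(X)^2/Z]}{\E[F(X)]^2}\ \ge1 .$$
By Chebyshev's inequality, the mean of $\lceil12V\rceil$ independent copies has relative error at most $1/2$ with probability at least $2/3$. The scheme is called logarithmically efficient if $\eps^2\log V\to0$.

For $N=1$, the best drift can be computed by stochastic approximation \cite{Arouna,LP} or by Newton's method on a sample average \cite{JL}. Frikha and Sagna \cite{FS} replace the sample by a functional quantization of $W$. Their aim is a generic procedure for path-dependent diffusions, run before the simulation and free of payoff-specific tuning. These methods look for the best single drift, but even the best single drift can fail to be logarithmically efficient. Glasserman and Wang \cite{GW} showed how one tilt can miss a region that matters.

There are two classical remedies. One mixes several tilts, placed according to the dominating points of the problem \cite{SB,Sadowsky,DM}. The other uses a feedback drift built from a solution or subsolution of a Hamilton--Jacobi equation \cite{DW,VW,Spil}. Both start from an analysis of the particular model and payoff. In finite dimension, Bucklew, Nitinawarat and Wierer \cite{BNW} constructed efficient mixtures that depend on the event through one scalar parameter only. On path space, the complexity of integrating Lipschitz functionals has been studied for the absolute error \cite{CDMR}, which says little about rare events.

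This leaves the question behind \cite{FS}: how much variance can a generic change of measure remove on path space, and how many drifts does it take? We answer it by quantizing the drifts rather than the Brownian paths. Set
$$r(N,\eps)=\frac1{\eps^2\log^2(2N)}+\eps^{-2/3},\qquad r(\infty,\eps)=\eps^{-2/3}.$$
We construct an explicit mixture $Z_{N,\eps}$ of at most $N$ drifts, which depends only on $N$, $\eps$ and $q$. Suppose that the coefficients are Lipschitz (Assumption \ref{a1}) and that $\sigma(0,x_0)\ne0$. Let $G$ range over the $1$-Lipschitz functionals bounded by $1$. Our main result, Theorem \ref{minimax}, states that for small $\eps$ and all $N$,
$$c\,r(N,\eps)\ \le\ \sup_G\ \inf_{Z}\ \log V(F_G,Z)\ \le\ \sup_G\ \log V(F_G,Z_{N,\eps})\ \le\ C\,r(N,\eps),$$
where the infimum is over all mixtures of $N$ drifts. In the worst case, therefore, tuning the drifts and weights to the problem changes only the constant in the exponent. The upper bound needs no ellipticity, commutativity or convexity.

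Under the same assumptions, Theorem \ref{complexity} shows that the exponent $\eps^{-2/3}$ is also optimal among all randomized algorithms that learn about $G$ by evaluating it. This bound concerns the probability of error, so it is not exposed to the objection that variance criteria can be too conservative \cite{BHLZ}. We know of no earlier path-space sampler with these guarantees, and of no earlier determination of either exponent. Throughout, \eqref{sde} is assumed to be simulated exactly. The constants are not optimized, and we report no numerical experiments.

The proofs draw on several known ideas. Proposition \ref{tube} is a quantitative form of Azencott's quasi-continuity of the It\^o map \cite{Azencott}; see \cite{CF} for the large deviation principle with path-dependent coefficients. We use it to dominate every payoff by a supremum of likelihood ratios. Such suprema come from universal coding \cite{Shtarkov}, and their control by covering numbers and local Gaussian widths appears in \cite{Mourtada}. The entropy order in Proposition \ref{grid} is classical \cite{BS}, thresholding on Besov balls is taken from \cite{DJ}, and the lower bounds for algorithms use Bakhvalov's method of disjoint perturbations \cite{Novak}.

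Section 1 constructs the grids and compares the diffusion with its controlled differential equation. Section 2 proves the variance bound and the two optimality theorems. Section 3 treats options and rare events.

\section{Some results on quantization and small-noise diffusions}

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms, and $\|x\|_{[0,t]}=\sup_{s\le t}|x_s|$. For $u\in L^2$ we set $h^u_t=\int_0^tu_s\,ds$. The positive constants $c,C$ may change from line to line. They never depend on $\eps$, on $N$, or on the individual payoff within a stated class.

\subsection{The Haar expansion and classical estimates}

We arrange the Haar basis of $L^2$ in levels. Let $\psi=\one_{[0,1/2)}-\one_{[1/2,1)}$. Level $0$ consists of the $q$ constant coordinate vectors. Level $j\ge1$ consists of their products with $2^{(j-1)/2}\psi(2^{j-1}t-k)$, $0\le k<2^{j-1}$. Thus level $j$ has $n_j\le q2^j$ elements.

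Let $u^{(j)}\in\R^{n_j}$ be the vector of level-$j$ coefficients of $u\in L^2$. Let $\xi^{(j)}\in\R^{n_j}$ collect the Wiener integrals of the level-$j$ functions. The entries of all the $\xi^{(j)}$ are independent standard normal variables.

In each coordinate, the primitives of the level-$j$ functions have non-overlapping supports and height at most $2^{-j/2}$. The Faber--Schauder expansion of a continuous path converges uniformly, so
\begin{equation}\label{schauder}
\|\eps W-h^u\|\le\sqrt q\,\sum_{j\ge0}2^{-j/2}\,|\eps\xi^{(j)}-u^{(j)}|_\infty .
\end{equation}

We recall some Gaussian estimates (see \cite{LS}). For a scalar Brownian motion $\beta$, a continuous function $g$ and $\rho>0$, Anderson's inequality and the small ball formula give
\begin{equation}\label{anderson}
\P(\|\beta-g\|\le\rho)\le\P(\|\beta\|\le\rho)\le2e^{-\pi^2/(8\rho^2)} .
\end{equation}
In the other direction, there is a constant $c_q$ such that, for $u\in L^2$ and $0<\rho\le1$,
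\begin{equation}\label{smallball}
\P(\|W-h^u\|\le\rho)\ge e^{-\|u\|_2^2/2}\,\P(\|W\|\le\rho)\ge e^{-\|u\|_2^2/2-c_q/\rho^2}.
\end{equation}

Finally, let $U$ be a real continuous local martingale started at $0$. We use the exponential inequality \cite{RY}
\begin{equation}\label{expineq}
\P(\|U\|\ge y,\ \langle U\rangle_1\le v)\le2e^{-y^2/(2v)},
\end{equation}
and the Burkholder--Davis--Gundy inequality with its optimal growth \cite{CK}: for $p\ge2$, the $L^p(\P)$ norm of $\|U\|_{[0,t]}$ is at most $C\sqrt p$ times that of $\langle U\rangle_t^{1/2}$, with $C$ universal.

\subsection{Lattice quantization of the drifts}

The set to be quantized is the Besov ball
$$\cS=\{u\in L^2:\ |u^{(j)}|_1\le2^{-j/2}\ \text{for all }j\ge0\}.$$
It is compact, convex and symmetric, and $\|u\|_2^2\le2$ on $\cS$. Almost surely $\sum_j2^{-j/2}|\xi^{(j)}|_\infty<\infty$. On each dilate $\lambda\cS$, the series $\sum_ju^{(j)}\cdot\xi^{(j)}$ is therefore a version of $\int u\cdot dW$ that is continuous in $u$. We always use this version, which also makes sense when $u$ is random.

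\begin{defn}[Quantization error]
For a finite list $\Gamma$ of drifts containing $0$ and an integer $\lambda\ge1$, set
$$e_\lambda(\Gamma)=\sup_{u\in\lambda\cS}\ \min_{\theta\in\Gamma\cap\lambda\cS}\|u-\theta\|_2 .$$
We write $|\Gamma|$ for the length of the list, counting repetitions, and $Z_\Gamma=|\Gamma|^{-1}\sum_{\theta\in\Gamma}Z_\theta$.
\end{defn}

\begin{defn}[Lattice grids]
For $J\ge0$, put $m=2^J$ and $\delta=m^{-3/2}$. Let $\cL_J$ be the set of $u\in\cS$ whose Haar coefficients all lie in $\delta\mathbb Z$. Let $\Gamma_J$ be the list $(kg:\ k=1,\dots,m,\ g\in\cL_J)$.
\end{defn}

\begin{prop}\label{grid}
There is $\kappa$, depending only on $q$, such that for all integers $J\ge0$ and $\lambda\ge1$,
$$\log|\Gamma_J|\le\kappa\,2^J,\qquad e_\lambda(\Gamma_J)\le\kappa\lambda^2\,2^{-J}.$$
\end{prop}

\begin{proof}
Round each coefficient of $u\in\cS$ towards zero, to a multiple of $\delta$. The result lies in $\cL_J$. The error on a coefficient is at most $\delta$, and at most the modulus of that coefficient. The total squared error is thus at most
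$$\sum_{j\le J}q2^j\delta^2+\sum_{j>J}\delta\,2^{-j/2}\le Cm^{-2}.$$
If $\lambda\le m$, then $\lambda\cL_J\subset\Gamma_J\cap\lambda\cS$ and $e_\lambda(\Gamma_J)\le C\lambda/m$. If $\lambda>m$, the point $0$ gives $e_\lambda(\Gamma_J)\le\sqrt2\lambda\le\sqrt2\lambda^2/m$.

We now count. At level $j=J+i$, an element of $\cL_J$ is described by a point $z\in\mathbb Z^{n_j}$ with $|z|_1\le k_j:=m2^{-i/2}$. For any $t>0$, the number of these points is at most
$$e^{tk_j}\Big(\sum_{l\in\mathbb Z}e^{-t|l|}\Big)^{n_j}\le\exp\Big(m\Big(t\,2^{-i/2}+\frac{2q\,2^i}{e^t-1}\Big)\Big).$$
For $i\le0$ take $t=2^{3i/4}$, so that the inner bracket is at most $(1+2q)2^{i/4}$. For $i\ge1$ take $t=i$. The resulting bounds are summable over $i\in\mathbb Z$, hence $\log|\cL_J|\le Cm$. Finally $|\Gamma_J|=m|\cL_J|$.
\end{proof}

\begin{defn}[The quantized change of measure]
For $N\in\{1,2,\dots,\infty\}$, let $J$ be the largest integer with $2^J\le\eps^{-2/3}$ and $|\Gamma_J|\le N$, and put $\Gamma_{N,\eps}=\Gamma_J$. If no $J\ge0$ qualifies, put $\Gamma_{N,\eps}=(0)$. We set $Z_{N,\eps}=Z_{\Gamma_{N,\eps}}$.
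\end{defn}

By maximality, either $2^{J+1}>\eps^{-2/3}$ or $\log N\le\kappa2^{J+1}$. The list $(0)$ is used only when $N<|\Gamma_0|$. In all cases, with $C$ depending only on $q$,
\begin{equation}\label{gridbounds}
\log|\Gamma_{N,\eps}|\le\kappa\,\eps^{-2/3},\qquad \eps^{-2}e_\lambda(\Gamma_{N,\eps})^2\le C\lambda^4\,r(N,\eps).
\end{equation}

\begin{rem}
The grid never has to be stored. Its elements vanish at levels $j>3J$. For each dilation $k$, the sum of $Z_{kg}$ over $g\in\cL_J$ factorizes over the levels, and each factor has the form $\sum_{|z|_1\le k_j}\prod_if_i(z_i)$. A recursion over the coordinates, which records the $\ell^1$ norm used so far, evaluates such a factor in $O(n_jk_j^2)=O(m^3)$ operations. The same recursion with $f_i=1$ allows uniform sampling. Drawing a drift and computing $Z_{N,\eps}$ thus take $O(m^4\log(2m))$ real operations, which is polynomial in $1/\eps$.
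\end{rem}

\subsection{The diffusion and its controlled equation}

\begin{assump}\label{a1}
The functions $b$ and $\sigma$ are Borel on $[0,1]\times\cC$. There is $L\ge1$ such that, for all $x,y\in\cC$ and $s\le t$:
\begin{itemize}
\item[(i)] $|x_0|+|b(t,0)|+|\sigma(t,0)|\le L$;
\item[(ii)] $|b(t,x)-b(t,y)|+|\sigma(t,x)-\sigma(t,y)|\le L\|x-y\|_{[0,t]}$;
\item[(iii)] $|\sigma(t,x)-\sigma(s,x)|\le L(1+\|x\|)(t-s)+L\sup_{s\le t'\le t}|x_{t'}-x_s|$.
\end{itemize}
\end{assump}

Conditions (i) and (ii) are essentially those of \cite{FS}, and give a unique strong solution with all moments. Condition (iii) is an additional regularity in time. It is automatic for Lipschitz coefficients of the form $\sigma(x_t)$.

For $u\in L^2$, let $\phi^u$ be the solution of
$$\dot\phi_t=b(t,\phi)+\sigma(t,\phi)u_t,\qquad\phi_0=x_0 .$$
The It\^o map is in general not continuous for the supremum norm. The next result shows that, outside an event of negligible probability, it behaves like a Lipschitz map up to an error of order $\eps^2$.

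\begin{prop}\label{tube}
Suppose that Assumption \ref{a1} holds. Then $\sup_{\eps\le1}\E\|X\|^4\le C(d,q,L)$. For each $R\ge1$ there is $C_R=C(d,q,L,R)$ with the following property. For every $\eps\in(0,1]$ there is an event $\Omega_R$ with $\P(\Omega_R^c)\le e^{-R/\eps^2}$, on which $\|X\|\le C_R$ and
$$\|X-\phi^u\|\le C_R\big(\|\eps W-h^u\|+\eps^2\big)\quad\text{simultaneously for all }\|u\|_2\le R .$$
\end{prop}

\begin{proof}
Let $n=\lceil\eps^{-2}\rceil\le2\eps^{-2}$ and $t_k=k/n$. We discard three events, each of probability at most $e^{-(R+2)n}$.

\emph{Size of the path.} Take $p=4n$ and $f(t)=(\E\|X\|_{[0,t]}^p)^{2/p}$. The Burkholder--Davis--Gundy and Minkowski inequalities give
$$f(t)\le C+C(1+\eps^2p)\int_0^t(1+f(s))\,ds .$$
Since $\eps^2p\le8$, Gronwall's lemma gives $f(1)\le C$. This proves the moment bound. By Markov's inequality we can choose $C_1>|x_0|$ with $\P(\|X\|\ge C_1)\le e^{-(R+2)n}$. This is the first discarded event.

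\emph{Oscillations.} Let $Y=\int_0^\cdot\sigma(s,X)\,dW_s$, stopped when $|X|$ reaches $C_1$. Its integrand is bounded. Put $O_k=\sup_{t_k\le t\le t_{k+1}}|Y_t-Y_{t_k}|$. Applying \eqref{expineq} conditionally to each coordinate gives
$$\P(O_k\ge y\mid\mathcal F_{t_k})\le2d\,e^{-cny^2}.$$
Hence $\E[e^{c'nO_k^2}\mid\mathcal F_{t_k}]\le e$ for some $c'>0$, and $\E\exp(c'n\sum_kO_k^2)\le e^n$. After discarding a second event, we have $\sum_kO_k^2\le(R+3)/c'$.

Put $S_t=\sigma(t_k,X)$ on $[t_k,t_{k+1})$ and $D_k=\sup_{t_k\le t\le t_{k+1}}|\sigma(t,X)-\sigma(t_k,X)|$. On the remaining event, condition (iii) gives $D_k\le C(n^{-1}+\eps O_k)$. Thus $\sum_kD_k^2\le C\eps^2$, and
\begin{equation}\label{frozen}
\sum_kD_k\le C\eps\sqrt n\le C,\qquad\int_0^1|\sigma(t,X)-S_t|^2dt\le\frac1n\sum_kD_k^2\le C\eps^4 .
\end{equation}

\emph{The freezing error.} Let $U=\eps\int_0^\cdot(\sigma(s,X)-S_s)\,dW_s$. When \eqref{frozen} holds, each coordinate of $U$ has bracket at most $C\eps^6$. By \eqref{expineq}, the probability that \eqref{frozen} holds and $\|U\|\ge y\eps^2$ is at most $2d\,e^{-cy^2n}$. We take $y$ large and discard this third event. What remains is $\Omega_R$. Its definition does not involve $u$.

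\emph{Comparison.} Let $\|u\|_2\le R$ and $w=\eps W-h^u$. Then
\begin{align*}
X_t-\phi^u_t={}&\int_0^t\big(b(s,X)-b(s,\phi^u)\big)ds+\int_0^t\big(\sigma(s,X)-\sigma(s,\phi^u)\big)u_s\,ds\\
&+\int_0^t\big(S_s-\sigma(s,X)\big)u_s\,ds+\int_0^tS_s\,dw_s+U_t .
\end{align*}
The integral against $w$ is a finite sum, so the identity holds pathwise for all $u$ at once. On $\Omega_R$, summation by parts bounds that integral by $\|w\|(\sup|S|+\sum_kD_k)\le C\|w\|$. The third integral is at most $C\eps^2$, by \eqref{frozen} and the Cauchy--Schwarz inequality. Therefore
$$\|X-\phi^u\|_{[0,t]}\le C(\|w\|+\eps^2)+L\int_0^t(1+|u_s|)\,\|X-\phi^u\|_{[0,s]}\,ds ,$$
and Gronwall's lemma gives the result.
\end{proof}

\begin{prop}\label{tubeprob}
Suppose that Assumption \ref{a1} holds, and let $R\ge1$. There is $C'_R=C'(d,q,L,R)$ such that, for $\|u\|_2\le R$ and $\eps\in(0,1]$, the event
$$B(u)=\big\{\|\eps W-h^u\|\le\eps^{4/3},\ \|X-\phi^u\|\le C'_R\,\eps^{4/3}\big\}$$
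satisfies
$$\P(B(u))\ge\exp\Big(-\frac{\|u\|_2^2}{2\eps^2}-(c_q+1)\eps^{-2/3}\Big).$$
\end{prop}

\begin{proof}
Apply \eqref{smallball} to $u/\eps$ with $\rho=\eps^{1/3}$. The first condition in $B(u)$ then has probability at least $p_0=\exp(-\|u\|_2^2/(2\eps^2)-c_q\eps^{-2/3})$. Let $R'=R^2+c_q+1$ and $C'_R=2C_{R'}$. On $\Omega_{R'}$ the first condition implies the second, and $\P(\Omega_{R'}^c)\le p_0/e$. Hence $\P(B(u))\ge(1-1/e)p_0\ge p_0/e$.
\end{proof}

\section{Importance sampling with a quantized change of measure}

For $M\ge1$, let $\cG_M$ be the class of $M$-Lipschitz functionals $G:\cC\to[-M,M]$. Put
$$\Lambda(G)=\sup_{u\in L^2}\Big(G(\phi^u)-\tfrac12\|u\|_2^2\Big).$$
We have $\Lambda(G)\ge-M$, and the supremum may be restricted to $\|u\|_2\le2\sqrt M$.

\subsection{The variance bound}

We first bound the second moment of an arbitrary grid in terms of its quantization error.

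\begin{prop}\label{second}
Suppose that Assumption \ref{a1} holds, and let $M\ge1$. There are an integer $\lambda$ and a constant $C$, depending only on $d,q,L,M$, such that
$$\E\Big[\frac{F_G(X)^2}{Z_\Gamma}\Big]\le|\Gamma|^2\exp\Big(\frac{2\Lambda(G)+4\,e_\lambda(\Gamma)^2}{\eps^2}+C\eps^{-2/3}\Big)$$
for all $G\in\cG_M$, all $\eps\in(0,1]$ and all finite lists $\Gamma$ containing $0$.
\end{prop}

\begin{proof}
Let $R=4M$, and fix an integer $\lambda\ge\sqrt q\,MC_R$. Since $Z_\Gamma\ge1/|\Gamma|$, the event $\Omega_R^c$ contributes at most
$$|\Gamma|\,e^{2M/\eps^2}e^{-4M/\eps^2}\le|\Gamma|\,e^{2\Lambda(G)/\eps^2}.$$
It remains to bound the contribution of $\Omega_R$.

\emph{Step 1: domination of the payoff.} On $\Omega_R$ we have, for every $u\in L^2$,
\begin{equation}\label{dom0}
G(X)\le\Lambda(G)+\tfrac12\|u\|_2^2+MC_R\big(\|\eps W-h^u\|+\eps^2\big).
\end{equation}
For $\|u\|_2\le R$ this follows from Proposition \ref{tube} and the definition of $\Lambda$. For $\|u\|_2>R$ the right side exceeds $M$.

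Choose $u\in\lambda\cS$ by letting $u^{(j)}$ be the Euclidean projection of $\eps\xi^{(j)}$ onto the $\ell^1$ ball of radius $\lambda2^{-j/2}$. Every $v$ in that ball satisfies $(v-u^{(j)})\cdot(\eps\xi^{(j)}-u^{(j)})\le0$. Maximizing over $v$ gives
$$\lambda2^{-j/2}\,|\eps\xi^{(j)}-u^{(j)}|_\infty\le u^{(j)}\cdot(\eps\xi^{(j)}-u^{(j)}).$$
We sum over $j$ and use \eqref{schauder}, which yields $MC_R\|\eps W-h^u\|\le\eps\int u\cdot dW-\|u\|_2^2$. Inserting this in \eqref{dom0}, we get
\begin{equation}\label{dom}
F_G(X)\le C\,e^{\Lambda(G)/\eps^2}\sup_{u\in\lambda\cS}Z_u\qquad\text{a.s. on }\Omega_R .
\end{equation}

\emph{Step 2: reduction to one cell.} Let $\rho=e_\lambda(\Gamma)$. The cells $\cS_\theta=\{u\in\lambda\cS:\|u-\theta\|_2\le\rho\}$, for $\theta\in\Gamma\cap\lambda\cS$, cover $\lambda\cS$. Since $Z_\Gamma\ge Z_\theta/|\Gamma|$,
\begin{equation}\label{cells}
\E\Big[\frac{\sup_{\lambda\cS}Z_u^2}{Z_\Gamma}\Big]\le|\Gamma|\sum_{\theta\in\Gamma\cap\lambda\cS}\E\Big[Z_\theta\sup_{u\in\cS_\theta}\Big(\frac{Z_u}{Z_\theta}\Big)^2\Big].
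\end{equation}
With $v=u-\theta$ and $\widetilde W=W-h^\theta/\eps$, we have
$$\frac{Z_u}{Z_\theta}=\exp\Big(\frac1\eps\int v\cdot d\widetilde W-\frac{\|v\|_2^2}{2\eps^2}\Big).$$
The process $\widetilde W$ is a Brownian motion under $Z_\theta\cdot\P$. Each term of the sum in \eqref{cells} is therefore at most $\E e^{2H/\eps}$, where
$$H=\sup\Big\{\int v\cdot dW:\ v\in2\lambda\cS,\ \|v\|_2\le\rho\Big\}.$$

\emph{Step 3: thresholding.} Choose $j_0\ge0$ with $\eps^{-2/3}\le2^{j_0}<2\eps^{-2/3}$, and put $\tau_j=(j-j_0)_+$. Define $\eta\ge0$ by
$$\eta^2=\sum_j\sum_{i\le n_j}\big(|\xi^{(j)}_i|-\tau_j\big)_+^2 .$$
Bounding $|\xi^{(j)}_i|$ by $\tau_j+(|\xi^{(j)}_i|-\tau_j)_+$ gives
$$H\le2\lambda\sum_j\tau_j2^{-j/2}+\rho\eta\le C\eps^{1/3}+\rho\eta .$$
Hence $2H/\eps\le C\eps^{-2/3}+4\rho^2/\eps^2+\eta^2/4$. For a standard normal variable $\xi$ and $\tau\ge0$,
$$\E e^{(|\xi|-\tau)_+^2/4}\le1+\frac{2}{\sqrt{2\pi}}\int_0^\infty e^{y^2/4-(y+\tau)^2/2}\,dy\le1+\sqrt2\,e^{-\tau^2/2}.$$
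By independence, $\log\E e^{\eta^2/4}\le\sqrt2\,q\sum_j2^je^{-\tau_j^2/2}\le C2^{j_0}$. Therefore
$$\E e^{2H/\eps}\le\exp\big(4\rho^2/\eps^2+C\eps^{-2/3}\big).$$
Together with \eqref{dom} and \eqref{cells}, this proves the proposition.
\end{proof}

\begin{thm}\label{upper}
Suppose that Assumption \ref{a1} holds, and let $M\ge1$. There is $C=C(d,q,L,M)$ such that, for all $G\in\cG_M$, $\eps\in(0,1]$ and $1\le N\le\infty$,
$$\log V(F_G,Z_{N,\eps})\le C\,r(N,\eps).$$
\end{thm}

\begin{proof}
Proposition \ref{second} and \eqref{gridbounds} give
\begin{equation}\label{secondN}
\E\big[F_G(X)^2/Z_{N,\eps}\big]\le\exp\big(2\Lambda(G)/\eps^2+C\,r(N,\eps)\big).
\end{equation}
We claim that
\begin{equation}\label{laplace}
\big|\log\E[F_G(X)]-\Lambda(G)/\eps^2\big|\le C\eps^{-2/3}.
\end{equation}
The upper bound on the mean follows from \eqref{secondN} with $N=\infty$, because $V\ge1$. For the lower bound, let $\|u\|_2\le2\sqrt M$. On $B(u)$ we have $G(X)\ge G(\phi^u)-C\eps^{4/3}$. Proposition \ref{tubeprob} then gives
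$$\log\E[F_G(X)]\ge\eps^{-2}\big(G(\phi^u)-\tfrac12\|u\|_2^2\big)-C\eps^{-2/3},$$
and we take the supremum over $u$. The theorem follows from \eqref{secondN} and \eqref{laplace}.
\end{proof}

\subsection{Optimality among mixtures of drifts}

The lower bounds hold for each fixed model that is noisy at its starting point. Their constants may depend on the model.

\begin{assump}\label{a2}
$\sigma(0,x_0)\ne0$, where $x_0$ is viewed as a constant path.
\end{assump}

We fix $\ell\in\R^d$ such that $\nu=\sigma(0,x_0)^{T}\ell$ is a unit vector. The next proposition recovers $n$ coordinates of a control, approximately, from the controlled path.

\begin{prop}\label{linear}
Under Assumptions \ref{a1} and \ref{a2}, there is $A\ge2$ with the following property. For every $n\ge1$ there are orthonormal step functions $f_1,\dots,f_n\in L^2$ and a map $T:\cC\to\R^n$ such that, with $\Pi y=(\int f_k\cdot dy)_{k\le n}$:
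\begin{itemize}
\item[(i)] $T$ and $\Pi$ are $An$-Lipschitz from the supremum norm to the Euclidean norm;
\item[(ii)] $|T(\phi^u)-\Pi h^u|\le\|u\|_2/100$ whenever $\|u\|_2\le2$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\|u\|_2\le2$ and $0<\tau\le1$. Gronwall's lemma gives
$$\|\phi^u\|\le C,\qquad\|\phi^u-x_0\|_{[0,\tau]}\le C\sqrt\tau,\qquad\|\phi^u-\phi^0\|_{[0,\tau]}\le C\sqrt\tau\,\|u\|_2 .$$
By Assumption \ref{a1}, the function
$$\ell\cdot(\dot\phi^u_t-\dot\phi^0_t)-\nu\cdot u_t=\ell\cdot\big(b(t,\phi^u)-b(t,\phi^0)\big)+\ell\cdot\big(\sigma(t,\phi^u)-\sigma(0,x_0)\big)u_t$$
thus has norm at most $C\sqrt\tau\|u\|_2$ in $L^2([0,\tau])$. Fix $\tau$ with $C\sqrt\tau\le1/100$.

Split $[0,\tau]$ into $n$ equal intervals $I_k$. Put $f_k=\sqrt{n/\tau}\,\one_{I_k}\nu$, and let $T_k(x)$ be $\sqrt{n/\tau}$ times the increment of $\ell\cdot(x-\phi^0)$ over $I_k$. Bessel's inequality gives (ii), and (i) holds with $A=2\tau^{-1/2}\max(1,|\ell|)$.
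\end{proof}

Let $\mathcal M_N$ be the set of all mixtures of at most $N$ drifts in $L^2$, with arbitrary weights.

\begin{thm}\label{minimax}
Under Assumptions \ref{a1} and \ref{a2}, there are $c,C,\eps_0>0$ such that, for all $\eps\le\eps_0$ and all integers $N\ge1$,
$$c\,r(N,\eps)\le\sup_{G\in\cG_1}\ \inf_{Z\in\mathcal M_N}\log V(F_G,Z)\le\sup_{G\in\cG_1}\log V(F_G,Z_{N,\eps})\le C\,r(N,\eps).$$
\end{thm}

\begin{proof}
By Theorem \ref{upper}, only the first inequality remains to be proved. We use one payoff for each term of $r$. In both cases we apply the Cauchy--Schwarz inequality on an event $B$, in the form
\begin{equation}\label{cs}
\E[F_G(X)^2/Z]\ge\frac{\E[F_G(X)\one_B]^2}{\E[Z\one_B]} .
\end{equation}

\emph{Step 1: the term that depends on $N$.} Put $n=\lceil8\log(2N)\rceil$ and $a=1/(An)$, and let
$$G=\min(1,a|T|)\in\cG_1 .$$
For $\|u\|_2\le2$ we have $G(\phi^u)\le1.01\,a\|u\|_2$. Hence $2\Lambda(G)\le(1.01a)^2\le1.021\,a^2$.

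Let $Z\in\mathcal M_N$ have drifts $\theta_i$, and put $v_i=\Pi h^{\theta_i}$. For $z$ uniform on $\{\pm n^{-1/2}\}^n$, Hoeffding's inequality shows that $z\cdot v_i>|v_i|/2$ has probability at most $e^{-n/8}\le1/(2N)$. Some $z$ therefore satisfies $z\cdot v_i\le|v_i|/2$ for all $i$. For this $z$,
$$|az-v_i|^2\ge a^2-a|v_i|+|v_i|^2\ge\tfrac34a^2 ,$$
and in particular $|az-v_i|\ge3a/4$.

Take $u=a\sum_kz_kf_k$ and $B=B(u)$. Then $\|u\|_2=a$, $\Pi h^u=az$ and $G(\phi^u)\ge0.99\,a^2$. Proposition \ref{tubeprob} gives
$$\E[F_G(X)\one_B]\ge\exp\big(0.49\,a^2/\eps^2-C\eps^{-2/3}\big).$$

Suppose that $a^2\ge4\eps^{4/3}$. On $B$ we have $|\eps\Pi W-az|\le An\,\eps^{4/3}\le a/4$. So $\eps\Pi W$ lies in a fixed half-space at distance at least $a/2$ from $v_i$. Under $Z_{\theta_i}\cdot\P$, this vector is normal with mean $v_i$ and covariance $\eps^2$ times the identity. Averaging over $i$, we get $\E[Z\one_B]\le\exp(-a^2/(8\eps^2))$.

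We combine these estimates with \eqref{cs} and \eqref{laplace}. Since $0.98+0.125-1.021>0.08$,
\begin{equation}\label{low1}
\inf_{Z\in\mathcal M_N}\log V(F_G,Z)\ge\frac{0.08\,a^2}{\eps^2}-C\eps^{-2/3}\ge\frac{c}{\eps^2\log^2(2N)}-C\eps^{-2/3}.
\end{equation}
If $a^2<4\eps^{4/3}$, then \eqref{low1} still holds with $C\ge1$, because $V\ge1$.

\emph{Step 2: the term $\eps^{-2/3}$.} Now take
$$G(x)=-\min(1,\|x-\phi^0\|).$$
Then $F_G\le1$ and $\Lambda(G)=0$, so $\mu:=\E[F_G(X)]\ge\exp(-C_1\eps^{-2/3})$ by \eqref{laplace}. Put $\delta=(C_1+2)\eps^{4/3}$, which is at most $1$ for small $\eps$. The event $\{\|X-\phi^0\|>\delta\}$ contributes at most $e^{-\delta/\eps^2}\le e^{-2}\mu$ to $\mu$.

Consider the Gaussian martingale $Y_t=\int_0^t\ell\cdot\sigma(s,\phi^0)\,dW_s$. We have
$$\eps Y_t=\ell\cdot(X_t-\phi^0_t)-\int_0^t\ell\cdot\big(b(s,X)-b(s,\phi^0)\big)ds-U_t ,$$
where $U=\eps\int_0^\cdot\ell\cdot(\sigma(s,X)-\sigma(s,\phi^0))\,dW_s$. When $\|X-\phi^0\|\le\delta$, the bracket of $U$ is at most $C\eps^2\delta^2$. By \eqref{expineq}, for small $\eps$,
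$$\P\big(\|X-\phi^0\|\le\delta,\ \|U\|>\delta\big)\le2e^{-c/\eps^2}\le\mu/4 .$$
Outside these two events $\eps\|Y\|\le C\delta$. So, for a suitable constant $C_2$, the event $B=\{\|Y\|\le C_2\eps^{1/3}\}$ satisfies $\E[F_G(X)\one_B]\ge\mu/2$.

Under any $Z_\theta\cdot\P$, the process $Y$ is a deterministic function plus a Brownian motion run with the clock $\int_0^t|\sigma(s,\phi^0)^T\ell|^2ds$. The integrand is continuous and equals $1$ at $s=0$. Hence the clock is strictly increasing on an initial interval, which does not depend on $\theta$. Applying \eqref{anderson} on that interval gives $\E[Z_\theta\one_B]\le2\exp(-c\eps^{-2/3})$ for all $\theta$. By \eqref{cs}, every mixture $Z$ satisfies
\begin{equation}\label{low2}
\log V(F_G,Z)\ge c\eps^{-2/3}-\log8\ge c'\eps^{-2/3}
\end{equation}
when $\eps$ is small.

The supremum over $G$ is at least any convex combination of the right sides of \eqref{low1} and \eqref{low2}. Giving a small fixed weight to \eqref{low1} yields $c\,r(N,\eps)$.
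\end{proof}

\begin{rem}
$\bullet$ Neither functional $G$ in the proof depends on $\eps$. In particular, under Assumptions \ref{a1} and \ref{a2} there is a fixed $G$ for which the exactly optimal single drift, which is the target of \cite{FS}, leaves $V\ge\exp(c\eps^{-2})$ for small $\eps$.

$\bullet$ The two approaches can be combined by defensive mixing \cite{Hesterberg}. If $\hat\theta$ is any drift, for instance the one computed in \cite{FS}, then $Z=\frac12(Z_{\hat\theta}+Z_{\infty,\eps})$ satisfies $V(F,Z)\le2\min\{V(F,Z_{\hat\theta}),V(F,Z_{\infty,\eps})\}$.
\end{rem}

\subsection{Optimality among all algorithms}

We now allow any randomized algorithm. It knows the model and $\eps$, it may compute without limit, and it may evaluate $G$ at paths chosen adaptively. It \emph{succeeds} on a class if, for each $G$ in the class, its output lies between one half and twice the target value with probability at least $2/3$. Its cost is the maximal number of evaluations.

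\begin{prop}\label{needle}
Suppose that a class contains $G_0$ and a finite family $(G_s)_{s\in\Sigma}$ such that the sets $\{G_s\ne G_0\}$ are pairwise disjoint. Suppose that the target value of each $G_s$ exceeds four times that of $G_0$. Then every algorithm that succeeds on the class has cost at least $|\Sigma|/3$.
\end{prop}

\begin{proof}
Run an algorithm of cost $k$ on $G_0$. Each evaluation falls in at most one of the sets. So for some $s$, the set $\{G_s\ne G_0\}$ is visited with probability at most $k/|\Sigma|$. If it is not visited, the run on $G_s$ with the same random seed gives the same output. No output is correct for both functionals. Hence $2/3\le1/3+k/|\Sigma|$.
\end{proof}

We also need the Gilbert--Varshamov bound, which follows from greedy selection and Hoeffding's inequality. For each $n$ there is $\Sigma_n\subset\{\pm1\}^n$ with $|\Sigma_n|\ge e^{n/8}$ and $|s-s'|\ge\sqrt n$ for distinct $s,s'\in\Sigma_n$.

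\begin{thm}\label{complexity}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. Let $\mathrm{cost}(\eps)$ be the least cost of an algorithm that succeeds on $\cG_1$ for the target $\E[F_G(X)]$. Then, for small $\eps$,
$$\exp(c\,\eps^{-2/3})\le\mathrm{cost}(\eps)\le\exp(C\eps^{-2/3}).$$
The upper bound is attained by independent sampling under $Z_{\infty,\eps}\cdot\P$.
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{upper} and Chebyshev's inequality.

For the lower bound, let $n=\lfloor c_0\eps^{-2/3}\rfloor$, with $c_0$ chosen below, and let $a=1/(4An)$. For $s\in\Sigma_n$, put $u^s=an^{-1/2}\sum_ks_kf_k$ and $x^s=\phi^{u^s}$. For $s\ne s'$, Proposition \ref{linear} gives
$$An\,\|x^s-x^{s'}\|\ge|T(x^s)-T(x^{s'})|\ge a-\frac{2a}{100}\ge\frac a2 .$$
Thus $\|x^s-x^{s'}\|\ge2a^2$. The functionals
$$G_s(x)=\big(a^2-\|x-x^s\|\big)_+$$
belong to $\cG_1$, and they differ from $G_0=0$ on pairwise disjoint sets. Since $\|u^s\|_2=a$, we have $\Lambda(G_s)\ge a^2/2$. By \eqref{laplace},
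$$\log\E[F_{G_s}(X)]\ge\Big(\frac1{32A^2c_0^2}-C\Big)\eps^{-2/3}\ge2$$
if $c_0$ is small enough. The target value of $G_0$ is $1$. Proposition \ref{needle} gives $\mathrm{cost}(\eps)\ge e^{n/8}/3$.
\end{proof}

\begin{rem}
$\bullet$ The theorem covers feedback drifts, pilot runs and splitting, as long as they learn about $G$ only by evaluating it. It is a worst-case statement, and its hard payoffs depend on $\eps$. Schemes that use analytic knowledge of a particular payoff, such as \cite{VW}, can do better for that payoff.

$\bullet$ Simulation cannot be dispensed with. For $d=q=1$ and $X=\eps W$, a deterministic algorithm that succeeds on $\cG_1$ has cost at least $\exp(c\eps^{-2})$ for small $\eps$. Indeed, let $x^1,\dots,x^k$ be the paths at which it evaluates $G_0=0$. It cannot distinguish $G_0$ from $G(x)=\min(1,\min_i\|x-x^i\|)$. If $k\le\frac14\exp(\pi^2/(72\eps^2))$, then \eqref{anderson} gives $\P(G(X)\ge3\eps^2)\ge1/2$, and so $\E[F_G(X)]\ge e^3/2>4$.
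\end{rem}

\section{Applications to options and rare events}

For $D\subset\cC$, put $I(D)=\inf\{\frac12\|u\|_2^2:\phi^u\in D\}$. For a functional $G$, put $I_G(k)=I(\{G\ge k\})$. We call the level $k$ \emph{attainable} if $I_G(k)<\infty$.

\subsection{Calls, digitals and barriers}

\begin{thm}\label{options}
Suppose that Assumption \ref{a1} holds. Let $M\ge1$, let $G:\cC\to\R$ be $M$-Lipschitz, and let $K\in\R$ satisfy
\begin{equation}\label{regular}
I_G(K)\le M,\qquad|I_G(k)-I_G(K)|\le M|k-K|\quad\text{for }|k-K|\le1/M .
\end{equation}
Let $F$ be a Borel functional such that
\begin{equation}\label{sandwich}
\min\big(1,(G(x)-K)_+\big)\le F(x)\le M(1+\|x\|)\,\one_{\{G(x)\ge K\}} .
\end{equation}
There are $C$ and $\eps_0>0$, depending only on $d,q,L,M$, such that
$$\log V(F,Z_{N,\eps})\le C\,r(N,\eps)\qquad\text{for all }\eps\le\eps_0\text{ and }1\le N\le\infty .$$
For any Lipschitz $G$, condition \eqref{regular} holds, with some $M$ depending on $K$, at Lebesgue-almost every attainable $K$.
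\end{thm}

\begin{proof}
The function $I_G$ is nondecreasing. It thus has a finite derivative at almost every point of the interval on which it is finite. This proves the last assertion.

\emph{The second moment.} Let $\widetilde G=-\min(M^2(K-G)_+,M)\in\cG_{M^3}$. We claim that $\Lambda(\widetilde G)\le-I_G(K)$. Let $u\in L^2$ and $k=G(\phi^u)$, so that $\frac12\|u\|_2^2\ge I_G(k)$.
\begin{itemize}
\item If $k\ge K$, then $\widetilde G(\phi^u)=0$ and $I_G(k)\ge I_G(K)$.
\item If $K-1/M\le k<K$, then $\widetilde G(\phi^u)=-M^2(K-k)\le I_G(k)-I_G(K)$.
\item If $k<K-1/M$, then $\widetilde G(\phi^u)=-M\le-I_G(K)$.
\end{itemize}
In each case $\widetilde G(\phi^u)-\frac12\|u\|_2^2\le-I_G(K)$, which proves the claim.

On $\Omega_{4M}$ the path is bounded by a constant, so $F(X)\le CF_{\widetilde G}(X)$ and \eqref{secondN} applies. On the complement we use $Z_{N,\eps}\ge1/|\Gamma_{N,\eps}|$, the bound on $\E\|X\|^4$ and the Cauchy--Schwarz inequality. They give a contribution of at most $C\exp(\kappa\eps^{-2/3}-2M/\eps^2)$. Altogether,
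$$\E[F(X)^2/Z_{N,\eps}]\le\exp\big(-2I_G(K)/\eps^2+C\,r(N,\eps)\big).$$

\emph{The mean.} Let $R=\sqrt{2M+4}$ and $t=(MC'_R+1)\eps^{4/3}$. Choose $\eps_0\le1$ so that $t\le1/M$. By \eqref{regular}, there is $u$ with
$$G(\phi^u)\ge K+t,\qquad\tfrac12\|u\|_2^2\le I_G(K)+Mt+\eps^2\le M+2 .$$
On $B(u)$ we have $G(X)\ge K+\eps^{4/3}$, so $F(X)\ge\eps^{4/3}$. Proposition \ref{tubeprob} gives
\begin{equation}\label{meanopt}
\E[F(X)]\ge\exp\big(-I_G(K)/\eps^2-C\eps^{-2/3}\big).
\end{equation}
Dividing the second moment by the square of this bound proves the theorem.
\end{proof}

The following examples, of the kind priced in \cite{FS}, all use the same grids. They apply in any model satisfying Assumption \ref{a1}, including the Black--Scholes model and time-homogeneous local volatility models with Lipschitz coefficients.

\medskip
\noindent\textbf{Basket, spread and Asian options.} Take $G(x)=\sum_iw_ix^i_1$ or $G(x)=\frac1p\sum_{k\le p}x_{t_k}$. The call $(G-K)_+$ and the digital $\one_{\{G\ge K\}}$ both satisfy \eqref{sandwich} for large $M$. The theorem applies at almost every attainable strike.

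\medskip
\noindent\textbf{Down \& In call.} Let $F(x)=(x_1-K_0)_+\one_{\{\min_tx_t\le H_0\}}$. Then \eqref{sandwich} holds with $K=0$ and $G(x)=\min(x_1-K_0,\,H_0-\min_tx_t)$. Moving the level to $k$ replaces the strike and the barrier by $(K_0+k,H_0-k)$. The theorem applies at almost every attainable point of each such line.

\subsection{Rare events}

Without a regularity condition such as \eqref{regular}, the same change of measure is still logarithmically efficient.

\begin{prop}
Suppose that Assumption \ref{a1} holds. Let $D\subset\cC$ be a Borel set whose interior and closure satisfy $I(D^\circ)=I(\overline D)<\infty$. Then $\eps^2\log V(\one_D,Z_{\infty,\eps})\to0$ as $\eps\to0$.
\end{prop}

\begin{proof}
Proposition \ref{tubeprob} gives $\liminf\eps^2\log\P(X\in D)\ge-I(D^\circ)$. Put $G_M=-M\min(1,\dist(\cdot,D))\in\cG_M$. Since $\one_D\le F_{G_M}$, \eqref{secondN} gives
$$\limsup_{\eps\to0}\eps^2\log\E[\one_D(X)/Z_{\infty,\eps}]\le2\inf_M\Lambda(G_M).$$

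Choose $u_M$ within $1/M$ of the supremum that defines $\Lambda(G_M)$. Since $\Lambda(G_M)\ge-I(\overline D)$, the $u_M$ are bounded in $L^2$ and $\dist(\phi^{u_M},D)\to0$ as $M\to\infty$. Along a subsequence, $u_M\to u$ weakly. Then $\int_0^t\sigma(s,\phi^u)(u_M-u)_s\,ds\to0$ uniformly in $t$, and Gronwall's lemma gives $\phi^{u_M}\to\phi^u$. Hence $\phi^u\in\overline D$. By weak lower semicontinuity of the norm, $\inf_M\Lambda(G_M)\le-\frac12\|u\|_2^2\le-I(\overline D)$. Since $V\ge1$, the result follows.
\end{proof}

The convergence analysis of \cite{FS} assumes a convex Lipschitz payoff. We end by showing that the exponent $\eps^{-2/3}$ is also optimal for probabilities, even when $G$ is convex. Take $d=q=1$ and $X=\eps W$. Let $\mathcal K$ be the class of convex $4$-Lipschitz functionals $G$ with $G(0)\le0$ and $I_G(1)\le1/2$. The target is
$$p_G=\P(G(\eps W)\ge1).$$

\begin{thm}
For small $\eps$, we have $c\eps^{-2}\le\log(1/p_G)\le C\eps^{-2}$ for all $G\in\mathcal K$. The least cost of an algorithm that succeeds on $\mathcal K$ lies between $\exp(c\eps^{-2/3})$ and $\exp(C\eps^{-2/3})$, and the upper bound is attained by sampling under $Z_{\infty,\eps}\cdot\P$. The logarithm of this cost thus has the order of $(\log1/p_G)^{1/3}$.
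\end{thm}

\begin{proof}
\emph{Upper bound.} Convexity and $G(0)\le0$ give $G(tx)\ge tG(x)$ for $t\ge1$. Hence $I_G(k)/k^2$ is nonincreasing on $(0,\infty)$. As $I_G$ is nondecreasing, $|I_G(k)-I_G(1)|\le\frac12|k^2-1|$ for $k>0$. So \eqref{regular} holds with $K=1$ and $M=4$, and Theorem \ref{options} applies uniformly on $\mathcal K$. The bounds on $p_G$ follow from \eqref{meanopt} and from $p_G\le\P(4\eps\|W\|\ge1)\le2e^{-1/(32\eps^2)}$.

\emph{Lower bound.} Put $n=\lfloor\eps^{-2/3}/8\rfloor$, $\beta=8\eps$ and $\alpha=n\beta^2$. Define
$$\zeta_0(x)=\sqrt2\,(x_1-x_{1/2}),\qquad\zeta_k(x)=\sqrt{2n}\,\big(x_{k/(2n)}-x_{(k-1)/(2n)}\big),\quad1\le k\le n .$$
The variables $\zeta_k(W)$ are independent and standard normal. For $v\in[-\beta,\beta]^n$, let
$$g_v(x)=\zeta_0(x)+\sum_{k=1}^nv_k\zeta_k(x)-\tfrac12|v|^2 .$$
This affine functional has Lipschitz constant at most $2\sqrt2+2\beta n\sqrt{2n}\le2\sqrt2+1\le4$. Set
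$$G_0=\max_{v\in[-\beta,\beta]^n}g_v,\qquad G_s=\max\big(G_0,\ g_{\beta s}+\alpha/8\big),\quad s\in\Sigma_n .$$
These functionals are convex and $4$-Lipschitz, vanish at $0$, and dominate $\zeta_0$. Since $I_{\zeta_0}(1)=1/2$, they belong to $\mathcal K$.

Let $v(x)$ be the maximizer in the definition of $G_0(x)$. Strong concavity in $v$ gives $G_0(x)-g_v(x)\ge\frac12|v-v(x)|^2$ on the cube. So $G_s(x)\ne G_0(x)$ forces $|\beta s-v(x)|<\sqrt\alpha/2$. The points $\beta s$ are at least $\sqrt\alpha$ apart, hence the sets $\{G_s\ne G_0\}$ are pairwise disjoint.

It remains to compare the probabilities. For a standard normal variable $\xi$,
$$\E\exp\Big(\max_{|y|\le8}\big(y\xi-\tfrac12y^2\big)\Big)=\frac1{\sqrt{2\pi}}\int_\R e^{-\dist(z,[-8,8])^2/2}\,dz=1+\frac{16}{\sqrt{2\pi}}\le8 .$$
By independence,
$$p_{G_0}\le\E\,e^{(G_0(\eps W)-1)/\eps^2}\le8^n\,e^{-1/(2\eps^2)} .$$
On the other hand, $g_{\beta s}(\eps W)$ is normal with mean $-\alpha/2$ and variance $\eps^2(1+\alpha)$. So $p_{G_s}\ge\P(\xi\ge y/\eps)$, where $y=(1+3\alpha/8)/\sqrt{1+\alpha}$. For small $\eps$ we have $\alpha\le1/4$, and then $y^2\le1-\alpha/8$. Integrating the normal density over $[y/\eps,\,y/\eps+\eps]$ gives
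$$p_{G_s}\ge c\,\eps\,e^{-y^2/(2\eps^2)}\ge c\,\eps\,e^{4n}\,e^{-1/(2\eps^2)} .$$
Thus $p_{G_s}/p_{G_0}\ge c\,\eps\,(e^4/8)^n>4$ for small $\eps$. By Proposition \ref{needle}, the cost is at least $e^{n/8}/3$.
\end{proof}

\end{document}
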